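\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\K{\mathcal{K}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}

\begin{document}
\title{\bf A lifted alternating splitting method and sharp convergence factors for a class of two-by-two block complex linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1cm}

\noindent\hrulefill\\
{\bf Abstract.} We study the block system of time-periodic parabolic optimal control, with a symmetric positive definite mass matrix $M$ and a symmetric positive semidefinite stiffness matrix $K$. For this system the ASSS iteration of Salkuyeh has the worst-case convergence factor $\zeta=\sqrt{\kappa+1}/(\sqrt{\kappa}+1)$, where $\kappa$ is the condition number of $M$. We introduce the Lifted Alternating Splitting (LAS) iteration. It uses the same spectral information and the same number (four) of exact real solves with the shifted stiffness matrix, needs no solve with the mass matrix, and has the factor
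\[
\tau=\frac{\sqrt{\kappa+1}-1}{\sqrt{\kappa+1}+1}<\zeta^2 .
\]
We prove that, in the worst case over all such matrices of arbitrary order, $\tau$ is the best factor per four solves for methods built from linear combinations, functions of $M$, products with $K$ and real solves with nonnegative shifts of $K$. The shifts and coefficients may be chosen adaptively. We also prove that GMRES with the ASSS preconditioner has a strictly larger worst-case factor.\\[-3mm]

\noindent\hrulefill

\section{Introduction}\label{Sec1}

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain and let $\nu,T>0$. We are interested in the control problem
\begin{align*}
\min_{y,u}\quad&\frac12\int_0^T\!\!\int_\Omega|y-y_d|^2\,dx\,dt+\frac{\nu}{2}\int_0^T\!\!\int_\Omega|u|^2\,dx\,dt,\\
\text{s.t.}\quad&\partial_ty-\Delta y=u\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),
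\end{align*}
in which the state $y$ and the control $u$ are $T$-periodic. For a target $y_d(x)e^{i\omega t}$, a finite element discretization and the elimination of the control lead to the optimality system (see \cite{Krendl,ASSS})
\begin{equation}\label{Main}
\begin{pmatrix}M&\sqrt{\nu}(K-i\omega M)\\ \sqrt{\nu}(K+i\omega M)&-M\end{pmatrix}
\begin{pmatrix}\bar y\\ \bar q\end{pmatrix}=\begin{pmatrix}\hat y_d\\0\end{pmatrix},\qquad \hat y_d\in\mathbb{C}^m .
\end{equation}
Throughout, $M\in\mathbb{R}^{m\times m}$ is symmetric positive definite (SPD), $K\in\mathbb{R}^{m\times m}$ is symmetric positive semidefinite (SPSD), $\omega\in\mathbb{R}$, and
\[
\theta=1+\nu\omega^2,\qquad L=\sqrt{\nu/\theta}\,K .
\]

Several solvers are available for \eqref{Main}. Krendl et al. \cite{Krendl} analyzed block diagonal and indefinite preconditioners, and Zheng et al. \cite{BAS} proposed the block alternating splitting iteration. The PRESB preconditioner \cite{PRESB} and the structured preconditioner of Liang et al. \cite{LAN} give preconditioned matrices whose eigenvalues are positive and differ by a factor of at most $2$. A later modification of PRESB is due to Axelsson and Salkuyeh \cite{MPRESB}. These preconditioners require solves with linear combinations of $M$ and $K$.

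Following an idea of Zeng \cite{Zeng}, Salkuyeh \cite{ASSS} transformed \eqref{Main} into a real system $(\M+\G\K){\bf x}={\bf b}$, where $\M=I_4\otimes M$, $\K=I_4\otimes L$, $\G=G\otimes I_m$, and $G$ is the skew-symmetric orthogonal matrix recalled in Section \ref{Sec2}. His ASSS iteration is
\begin{equation}\label{ASSS}
\left\{\begin{aligned}
(\alpha I+\M){\bf x}^{(k+\frac12)}&=(\alpha I-\G\K){\bf x}^{(k)}+{\bf b},\\
(\alpha I+\K){\bf x}^{(k+1)}&=(\alpha I+\G\M){\bf x}^{(k+\frac12)}-\G{\bf b}.
\end{aligned}\right.
\end{equation}
One step costs four real solves with $\alpha I+M$ and four with $\alpha I+L$. The main theorem of \cite{ASSS} bounds the spectral radius of \eqref{ASSS}, for every $\alpha>0$, by
\begin{equation}\label{gamma}
\gamma(\alpha)=\max_{\mu\in\sigma(M)}\frac{\sqrt{\alpha^2+\mu^2}}{\alpha+\mu}\ \max_{\lambda\in\sigma(L)}\frac{\sqrt{\alpha^2+\lambda^2}}{\alpha+\lambda}<1 .
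\end{equation}
The first maximum is smallest when $\alpha$ is the geometric mean of the extreme eigenvalues of $M$. With $\kappa$ the condition number of $M$, it then equals
\begin{equation}\label{zeta}
\zeta(\kappa)=\frac{\sqrt{\kappa+1}}{\sqrt{\kappa}+1}.
\end{equation}
Since \eqref{gamma} is attained for $K=0$, this is the exact worst-case factor of ASSS. The subsequent BASI method of Salkuyeh and Pourbagher \cite{BASI} has the same bound after a rescaling of $\alpha$. The factor \eqref{zeta} goes back to the MHSS method of Bai et al. \cite{MHSS} for complex symmetric systems. It also holds for the PMHSS method \cite{PMHSS}, in which $\alpha I$ is replaced by $\alpha V$ with $V$ SPD and $\kappa$ is the ratio of the extreme eigenvalues of $V^{-1}M$.

A better factor is known in the special case $V=M$. For a system with matrix $M+iL$, the preconditioned GSOR (PGSOR) method of Hezari et al. \cite{PGSOR} attains $3-2\sqrt2\approx0.172$ with two real solves with $M+L$. The same number results from the condition number $2$ of the method of Axelsson and Kucherov \cite{AK} and of PRESB. To our knowledge, it is the best factor known to hold uniformly in $M$ and $K$ at this cost.

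In this paper we determine the optimal factor for every $\kappa\ge1$. It is
\begin{equation}\label{tau}
\tau(\kappa)=\frac{\sqrt{\kappa+1}-1}{\sqrt{\kappa+1}+1}.
\end{equation}
Theorem \ref{Thm1} shows that a stationary iteration, called Lifted Alternating Splitting (LAS), attains $\tau(\kappa)<\zeta(\kappa)^2$ with four exact real solves with $\alpha V+L$ per step and no other solves. On the test problem of \cite{ASSS} the factor drops from $0.791$ to $0.519$. Theorem \ref{Thm3} gives a matching worst-case lower bound for methods that combine functions of $M$, products with $K$ and real solves with nonnegative shifts of $K$. Theorem \ref{Thm4} shows that Krylov acceleration of ASSS cannot reach $\tau(\kappa)$ in the worst case. At $\kappa=1$ our factor is the known value $3-2\sqrt2$, and what is new there is the proof that it cannot be improved by such methods. For $\kappa>1$ we know of no earlier method that attains \eqref{tau}.

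The relaxation in LAS is the GSOR scheme of Salkuyeh et al. \cite{GSOR}. The new ingredient is the enlarged system to which it is applied. Enlarging the space in order to exploit spectral bounds was used by Milton \cite{Milton} to accelerate FFT schemes for composites, by a different construction. Our lower bounds use an estimate of Bernstein--Walsh type. They are in the tradition of bounds obtained from approximation theory for the number of matrix-vector products \cite{Nem,DEM,Angle}, but they count shifted solves and are restricted to methods that form linear combinations of computed vectors.

We write $\sigma(X)$, $\rho(X)$, $\|X\|_2$ and $\|X\|_F$ for the spectrum, spectral radius, spectral norm and Frobenius norm of $X$. The relation $X\preceq Y$ means that $Y-X$ is SPSD, and $(X;Y)$ denotes $X$ stacked on $Y$. We put $\|x\|_{V^{-1}}=\|V^{-1/2}x\|_2$, where $V^{-1/2}$ acts on each block if $x$ consists of several blocks of length $m$. All statements refer to exact arithmetic.

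Section \ref{Sec2} derives the LAS method and proves its convergence. A Chebyshev version is given in Section \ref{Sec3}, and the lower bounds are proved in Section \ref{Sec4}. Section \ref{Sec5} evaluates the bounds for a model problem, and Section \ref{Sec6} concludes the paper.

\section{The LAS iteration method}\label{Sec2}

Let ${\bf x}=(\Re\bar y;\Im\bar y;\Re\bar q;\Im\bar q)$ and $\hat{\bf b}=(\Re\hat y_d;\Im\hat y_d;0;0)$. The real form of \eqref{Main} is
\begin{equation}\label{Real}
\A{\bf x}\equiv\begin{pmatrix}E&F^T\\F&-E\end{pmatrix}{\bf x}=\hat{\bf b},
\end{equation}
where
\[
E=I_2\otimes M,\qquad F=\sqrt{\theta}\,I_2\otimes L+\omega\sqrt{\nu}\,J\otimes M,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
As in \cite{ASSS}, we use the $4\times4$ matrices
\[
G_1=\begin{pmatrix}I_2&-\omega\sqrt{\nu}J\\ \omega\sqrt{\nu}J&-I_2\end{pmatrix},\qquad
G=\frac1{\sqrt\theta}\begin{pmatrix}-\omega\sqrt{\nu}J&I_2\\-I_2&\omega\sqrt{\nu}J\end{pmatrix}.
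\]

\begin{lemma}\label{Lem1}
Let $O=(e_1,Ge_1,e_4,Ge_4)$, where $e_j$ are the unit vectors of $\mathbb{R}^4$. Then $O$ and $\sqrt\theta\,O^TG_1^{-1}$ are orthogonal, and
\[
(O^TG_1^{-1}\otimes I)\,\A\,(O\otimes I)=I_2\otimes\begin{pmatrix}M&-L\\L&M\end{pmatrix}.
\]
\end{lemma}
\begin{proof}
Direct multiplication gives $G_1^T=G_1$, $G_1^2=\theta I$, $G^2=-I$ and
\[
(G_1^{-1}\otimes I)\A=I_4\otimes M+G\otimes L.
\]
The vectors $\sqrt\theta\,Ge_1=(0;-\omega\sqrt\nu;-1;0)$ and $\sqrt\theta\,Ge_4=(0;1;-\omega\sqrt\nu;0)$ show that $O$ is orthogonal. Finally, $G^2=-I$ implies $GO=O(I_2\otimes J)$.
\end{proof}

Hence \eqref{Main} is equivalent to two independent systems of the form
\begin{equation}\label{CS}
(M+iL)z=c,\qquad z=u+iv,\quad c=f+ig,\qquad u,v,f,g\in\mathbb{R}^m .
\end{equation}
By orthogonality, a bound on the relative residual in the norm $\|\cdot\|_{V^{-1}}$ that holds for both systems also holds for \eqref{Real}.

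Let $V$ be an SPD matrix and let $0<\mu_1\le\mu_2$ satisfy
\begin{equation}\label{Bounds}
\mu_1V\preceq M\preceq\mu_2V .
\end{equation}
The setting of \cite{ASSS} is $V=I$. We put
\[
\kappa=\frac{\mu_2}{\mu_1},\qquad \delta=\frac1{\sqrt\kappa},\qquad\alpha=\sqrt{\mu_1\mu_2},\qquad P=\alpha V+L,
\]
and
\[
N_1=\alpha\,\frac{\mu_2V-M}{\mu_2-\mu_1},\qquad N_2=\alpha\,\frac{M-\mu_1V}{\mu_2-\mu_1}.
\]
If $\mu_1=\mu_2$ we take $N_1=N_2=M/2$. In either case $N_1$ and $N_2$ are SPSD and
\begin{equation}\label{Split}
N_1+N_2=\alpha V,\qquad \delta N_1+\delta^{-1}N_2=M .
\end{equation}
Define
\[
N=(N_1,\ N_2),\qquad Z=(1+\delta^2)\begin{pmatrix}I\\I\end{pmatrix},\qquad D=\begin{pmatrix}I&0\\0&\delta^2I\end{pmatrix},\qquad H=ZP^{-1}N-D .
\]
The scalar identities
\[
1-\frac{1+\delta^2}{1-i\delta}=-i\delta,\qquad 1-\frac{1+\delta^2}{\delta^2-i\delta}=-\frac{i}{\delta},
\]
together with \eqref{Split}, give the splitting on which the method rests:
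\begin{equation}\label{Key}
-i(M+iL)=P-N(D-i\delta I)^{-1}Z .
\end{equation}
For an auxiliary vector $w\in\mathbb{C}^{2m}$ let
\begin{equation}\label{zr}
z(w)=P^{-1}(Nw-ic),\qquad r(w)=Zz(w)-(D-i\delta I)w=(H+i\delta I)w+r(0).
\end{equation}
We call $r(w)=0$ the lifted system. The following lemma shows that it is a purely imaginary shift of a real system with spectrum in $[-1,1]$, and that it controls the residual of \eqref{CS}. The matrix $\Sigma=\diag(N_1^{1/2},N_2^{1/2})$, which may be singular, is used only in the analysis.

\begin{lemma}\label{Lem2}
Under the assumption \eqref{Bounds} the following statements hold.
\begin{enumerate}
\item[(i)] There is a real symmetric matrix $\hat H$ with $\|\hat H\|_2\le1$ and $\Sigma H=\hat H\Sigma$.
\item[(ii)] $\sigma(H)\subset[-1,1]$. In particular, the lifted system has a unique solution $w_*$.
\item[(iii)] If $\|\Sigma r(w)\|_2\le\varepsilon\|\Sigma r(0)\|_2$ for some $\varepsilon\ge0$, then
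\[
\|c-(M+iL)z(w)\|_{V^{-1}}\le\varepsilon\sqrt{\kappa+1}\,\|c\|_{V^{-1}} .
\]
In particular, $z(w_*)$ solves \eqref{CS}.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $C=(N_1^{1/2},\ N_2^{1/2})$. Then $N=C\Sigma$, $\Sigma Z=(1+\delta^2)C^T$ and $\Sigma D=D\Sigma$. Therefore $\Sigma H=\hat H\Sigma$ with
\[
\hat H=(1+\delta^2)C^TP^{-1}C-D .
\]
From $CC^T=\alpha V\preceq P$ we get $\|P^{-1/2}C\|_2\le1$, that is, $0\preceq C^TP^{-1}C\preceq I$. As $\delta^2I\preceq D\preceq I$, it follows that $-I\preceq\hat H\preceq I$.

(ii) Let $Hx=\lambda x$ with $x\ne0$. If $\Sigma x\ne0$, then $\lambda\in\sigma(\hat H)$. If $\Sigma x=0$, then $Nx=0$, so $-Dx=\lambda x$ and $\lambda\in\{-1,-\delta^2\}$.

(iii) Write $z=z(w)$. By \eqref{Key} and \eqref{zr},
\[
i\big(c-(M+iL)z\big)=Nw-N(D-i\delta I)^{-1}Zz=-C(D-i\delta I)^{-1}\Sigma r(w).
\]
Since $\|V^{-1/2}C\|_2=\sqrt\alpha$, we obtain
\[
\|c-(M+iL)z\|_{V^{-1}}\le\frac{\sqrt\alpha}{\delta\sqrt{1+\delta^2}}\,\|\Sigma r(w)\|_2 .
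\]
On the other hand, $(\alpha V)^{1/2}P^{-1}(\alpha V)^{1/2}\preceq I$ gives
\[
\|\Sigma r(0)\|_2=(1+\delta^2)\|C^TP^{-1}c\|_2=(1+\delta^2)\|(\alpha V)^{1/2}P^{-1}c\|_2\le\frac{1+\delta^2}{\sqrt\alpha}\,\|c\|_{V^{-1}} .
\]
The assertion follows because $\sqrt{1+\delta^2}/\delta=\sqrt{\kappa+1}$.
\end{proof}

Write $w=p+is$ with $p,s\in\mathbb{R}^{2m}$, and $r(0)=r_1+ir_2$ with $r_1=ZP^{-1}g$ and $r_2=-ZP^{-1}f$. The lifted system becomes
\begin{equation}\label{Lifted}
\delta s=Hp+r_1,\qquad \delta p=-(Hs+r_2).
\end{equation}
The number $\tau=\tau(\kappa)$ of \eqref{tau} satisfies
\begin{equation}\label{tauid}
\sqrt\tau=\frac{\sqrt\kappa}{1+\sqrt{\kappa+1}},\qquad 1-\tau=2\delta\sqrt\tau .
\end{equation}
Relaxing the two equations in \eqref{Lifted} alternately with the weight $1-\tau$ yields the LAS method.

\medskip
{\bf Algorithm 1. The LAS iteration for $(M+iL)z=f+ig$.}
\begin{enumerate}\itemsep0pt
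\item Choose $p^{(0)},s^{(0)}\in\mathbb{R}^{2m}$.
\item For $k=0,1,2,\ldots$ until convergence, Do
\item \qquad Solve $Pu^{(k+1)}=Np^{(k)}+g$.
\item \qquad $s^{(k+1)}:=\tau s^{(k)}+2\sqrt\tau\,\big(Zu^{(k+1)}-Dp^{(k)}\big)$.
\item \qquad Solve $Pv^{(k+1)}=Ns^{(k+1)}-f$.
\item \qquad $p^{(k+1)}:=\tau p^{(k)}-2\sqrt\tau\,\big(Zv^{(k+1)}-Ds^{(k+1)}\big)$.
\item \qquad $z^{(k+1)}:=u^{(k+1)}+iv^{(k+1)}$.
\item EndDo
\end{enumerate}

A product with $N$ costs one product with $M$ and one with $V$, and no product with $K$ occurs. We apply Algorithm 1 to both systems of Lemma \ref{Lem1} and denote the resulting approximation to the solution of \eqref{Real} by ${\bf x}^{(k)}$. One step then requires four real solves with the SPD matrix $P$. For $V=I$, with $\mu_1,\mu_2$ the extreme eigenvalues of $M$, this is the matrix in the second half-step of \eqref{ASSS} with the parameter recommended in \cite{ASSS}.

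\begin{theorem}\label{Thm1}
Assume that $M$ and $V$ are SPD and satisfy \eqref{Bounds}, and that $K$ is SPSD. Let $\nu>0$ and $\omega\in\mathbb{R}$. Then every eigenvalue of the iteration matrix $\T$ of Algorithm 1 has modulus $\tau$, so that
\[
\rho(\T)=\tau=\frac{\sqrt{\kappa+1}-1}{\sqrt{\kappa+1}+1}<\zeta(\kappa)^2<1,
\]
and ${\bf x}^{(k)}$ converges to the solution of \eqref{Real} for all initial guesses. For zero initial guesses,
\begin{equation}\label{Res1}
\|\hat{\bf b}-\A{\bf x}^{(k)}\|_{V^{-1}}\le4\sqrt{\kappa+1}\;k\,\tau^{k-1}\,\|\hat{\bf b}\|_{V^{-1}},\qquad k\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
The brackets in steps 4 and 6 equal $Hp^{(k)}+r_1$ and $Hs^{(k+1)}+r_2$. By \eqref{Lifted} and \eqref{tauid}, $w_*=p_*+is_*$ is a fixed point. The errors $\tilde p^{(k)}=p^{(k)}-p_*$ and $\tilde s^{(k)}=s^{(k)}-s_*$ therefore satisfy
\begin{equation}\label{Err}
\tilde s^{(k+1)}=\tau\tilde s^{(k)}+2\sqrt\tau H\tilde p^{(k)},\qquad
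\tilde p^{(k+1)}=\tau\tilde p^{(k)}-2\sqrt\tau H\tilde s^{(k+1)},
\end{equation}
and the iteration matrix, acting on $(\tilde s;\tilde p)$, is
\[
\T=\begin{pmatrix}\tau I&2\sqrt\tau H\\-2\tau^{3/2}H&\tau(I-4H^2)\end{pmatrix}.
\]
After triangularizing $H$, we see that the eigenvalues of $\T$ are the roots of
\[
\lambda^2-2\tau(1-2h^2)\lambda+\tau^2=0,\qquad h\in\sigma(H).
\]
By Lemma \ref{Lem2}(ii) we may write $h=\sin\phi$ with real $\phi$. The roots are then $\tau e^{\pm2i\phi}$. Moreover, by \eqref{tauid},
\[
\sqrt\tau=\frac{\sqrt\kappa}{1+\sqrt{\kappa+1}}<\frac{\sqrt{\kappa+1}}{1+\sqrt\kappa}=\zeta(\kappa)<1 .
\]
Since $z^{(k)}=z(w^{(k)})$ with $w^{(k)}=p^{(k-1)}+is^{(k)}$, convergence follows from Lemma \ref{Lem2}(iii).

To prove \eqref{Res1}, let $x$ belong to a real orthonormal eigenbasis of $\hat H$, with eigenvalue $h\in[-1,1]$. Put $p_k=x^T\Sigma\tilde p^{(k)}$ and $s_k=x^T\Sigma\tilde s^{(k)}$. By Lemma \ref{Lem2}(i), these numbers satisfy \eqref{Err} with $h$ in place of $H$. Consequently the sequence
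\[
t_{2k}=(-\tau)^{-k}s_k,\qquad t_{2k+1}=-\tau^{-1/2}(-\tau)^{-k}p_k
\]
obeys $t_{j+1}=2ht_j-t_{j-1}$. Hence $t_j=U_{j-1}(h)t_1-U_{j-2}(h)t_0$ for $j\ge1$, where $U_j$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. From $|U_j(h)|\le j+1$ we get
\[
|t_j|\le j\,(|t_0|+|t_1|)\le\sqrt2\,j\,\tau^{-1/2}|p_0+is_0| .
\]
Thus $|p_{k-1}|=\tau^{k-1/2}|t_{2k-1}|$ and $|s_k|=\tau^k|t_{2k}|$ are both at most $2\sqrt2\,k\tau^{k-1}|p_0+is_0|$, and so
\[
|p_{k-1}+is_k|\le4k\tau^{k-1}|p_0+is_0| .
\]
Now $\Sigma r(w)=(\hat H+i\delta I)\Sigma(w-w_*)$. We multiply the last inequality by $|h+i\delta|$, square it and sum over the eigenbasis. For zero initial guesses this gives
\[
\|\Sigma r(w^{(k)})\|_2\le4k\tau^{k-1}\|\Sigma r(0)\|_2 .
\]
Lemma \ref{Lem2}(iii) and Lemma \ref{Lem1} now yield \eqref{Res1}.
\end{proof}

\begin{remark}
LAS also improves on the finer bound \eqref{gamma}, for every SPD pair $M,K$ and every $\alpha>0$. The system \eqref{CS} is equivalent to $(L+iM)\bar z=i\bar c$, so the roles of $M$ and $L$ may be exchanged. With $V=I$, LAS therefore attains $\tau(\kappa_0)$, where $\kappa_0$ is the smaller of the condition numbers of $M$ and $K$. As $\zeta$ is increasing on $[1,\infty)$, each of the two maxima in \eqref{gamma} is at least $\zeta(\kappa_0)$. Hence
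\[
\tau(\kappa_0)<\zeta(\kappa_0)^2\le\gamma(\alpha),\qquad\forall\alpha>0 .
\]
\end{remark}

\begin{remark}
For $V=M$ and $\mu_1=\mu_2=1$, the matrix $H$ acts on vectors $(x;x)$ as $(M+L)^{-1}(M-L)$, and we recover the factor $3-2\sqrt2$ of PGSOR \cite{PGSOR}. This choice is preferable whenever solves with $M+L$ are as cheap as those with $\alpha V+L$. Other choices matter when they are not. For instance, a diagonal $V$ preserves the off-diagonal entries of $L$, and $\alpha I+L$ may admit a fast transform solver even if $M$ contains a variable coefficient.
\end{remark}

\section{Chebyshev version of LAS}\label{Sec3}

The factor $k$ in \eqref{Res1} can be removed. Eliminating $s$ from \eqref{Lifted} gives
\begin{equation}\label{Schur}
(I+\kappa H^2)p=b_0,\qquad b_0=-\kappa(Hr_1+\delta r_2).
\end{equation}
By Lemma \ref{Lem2}, the eigenvalues of this system lie in $[1,\kappa+1]$.

\medskip
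{\bf Algorithm 2. The Chebyshev version of LAS.}
\begin{enumerate}\itemsep0pt
\item Compute $r_1=ZP^{-1}g$ and $b_0=-\kappa\big(ZP^{-1}(Nr_1-\delta f)-Dr_1\big)$.
\item Apply $k\ge1$ steps of the Chebyshev iteration for the interval $[1,\kappa+1]$ to \eqref{Schur}, starting from zero. Call the result $p$.
\item Solve $Pu=Np+g$ and set $s=\delta^{-1}(Zu-Dp)$.
\item Solve $Pv=Ns-f$ and return $z=u+iv$.
\end{enumerate}

\begin{theorem}\label{Thm2}
Under the assumptions of Theorem \ref{Thm1}, Algorithm 2 applied to both systems of Lemma \ref{Lem1} uses $4k+4$ real solves with $P$ and gives a vector ${\bf x}$ with
\[
\|\hat{\bf b}-\A{\bf x}\|_{V^{-1}}\le2(\kappa+1)\,\tau^k\,\|\hat{\bf b}\|_{V^{-1}} .
\]
\end{theorem}
\begin{proof}
The vector $p$ is a polynomial of degree $k-1$ in $H^2$ applied to $b_0$, so step 2 needs $2k-2$ solves. The other steps need four. This makes $2k+2$ solves for each system.

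The residual of \eqref{Schur} is $\chi_k(I+\kappa H^2)b_0$, where the scaled Chebyshev polynomial $\chi_k$ satisfies $|\chi_k|\le2\tau^k$ on $[1,\kappa+1]$ (see, e.g., \cite{Saad}). Let $w=p+is$, so that $z=z(w)$. Since $\delta s=Hp+r_1$, the real part of $r(w)$ vanishes and
\[
r(w)=i(\delta p+Hs+r_2)=-i\delta\,\chi_k(I+\kappa H^2)b_0 .
\]
By Lemma \ref{Lem2}(i) and the Cauchy--Schwarz inequality,
\[
\|\Sigma r(w)\|_2\le2\tau^k\delta\kappa\big(\|\Sigma r_1\|_2+\delta\|\Sigma r_2\|_2\big)\le2\tau^k\sqrt{\kappa+1}\,\|\Sigma r(0)\|_2 .
\]
The result follows from Lemma \ref{Lem2}(iii) and Lemma \ref{Lem1}.
\end{proof}

\section{Optimality of the LAS convergence factor}\label{Sec4}

In this section $V=I$. A \emph{computation} for \eqref{Real} builds a finite list of vectors of $\mathbb{R}^m$, beginning with the four blocks of $\hat{\bf b}$. Each step selects a vector $v$ in the real span of the list and appends one of the following:
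\begin{enumerate}\itemsep0pt
\item[(a)] $\varphi(M)v$, where $\varphi$ is any real function on $\sigma(M)$;
\item[(b)] $Lv$;
\item[(c)] $(\beta I+L)^{-1}v$, where $\beta\ge0$ and $\beta I+L$ is nonsingular.
\end{enumerate}
The output is a vector ${\bf x}$ whose four blocks lie in the span of the final list. We call the steps of type (c) \emph{solves}. The \emph{length} of the computation is the number of steps of types (b) and (c).

All coefficients, functions and shifts may change from step to step and may depend on $M$, $K$ and $\hat{\bf b}$ in any way. A complex vector is treated as two real vectors. With zero initial guesses, the definition covers ASSS, BASI, Algorithms 1 and 2, their variants with changing parameters, and GMRES or flexible GMRES with the exactly applied ASSS or BASI preconditioner.

We first need an estimate for rational functions on a finite set of points.

\begin{lemma}\label{Lem3}
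Let $\Im t_0>0$ and $q>0$, and let $n_0\ge1$ be an integer. There are real nodes $t_1,\ldots,t_Q$ and weights $\varpi_1,\ldots,\varpi_Q>0$ with $\sum_l\varpi_l\le1$ such that
\[
\sum_{l=1}^Q\varpi_l|\Phi(t_l)|^q\ge\frac12\,|\Phi(t_0)|^q\prod_{j=1}^n\left|\frac{t_0-ia_j}{t_0+ia_j}\right|^q
\]
for every function $\Phi(t)=\psi(t)/\prod_{j=1}^n(t^2+a_j^2)$ in which $0\le n\le n_0$, $\psi$ is a complex polynomial of degree at most $n_0$, $a_j>0$ and $ia_j\ne t_0$.
\end{lemma}
\begin{proof}
The Poisson measure $d\varpi=\pi^{-1}\Im t_0\,|t-t_0|^{-2}dt$ is a probability measure on $\mathbb{R}$, and the Poisson formula gives
\[
\int\log|t-z|\,d\varpi(t)=\log\max\{|t_0-z|,|t_0-\bar z|\},\qquad z\in\mathbb{C}.
\]
Put $h_a(t)=(t^2+a^2)/|t_0+ia|^2$ for $0\le a<\infty$, and $h_\infty=1$. Then $\int\log h_a\,d\varpi=0$, and $\int\log|\psi|\,d\varpi\ge\log|\psi(t_0)|$ for every nonzero polynomial $\psi$.

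Let $\Xi$ be the compact set of all $\xi=(\psi,a_1,\ldots,a_{n_0})$, where $\psi$ has degree at most $n_0$ and a coefficient vector of norm one, and $a_j\in[0,\infty]$. The function
\[
\Psi(t,\xi)=|\psi(t)|^q\prod_{j=1}^{n_0}h_{a_j}(t)^{-q}
\]
is continuous on $(\mathbb{R}\setminus\{0\})\times\Xi$. Its integral with respect to $\varpi$ is positive, possibly infinite, and by Jensen's inequality it is at least $|\psi(t_0)|^q$. Hence the continuous functions
\[
\Gamma_k(\xi)=\int_{1/k\le|t|\le k}\Psi(t,\xi)\,d\varpi(t)-\frac12|\psi(t_0)|^q
\]
increase with $k$ and are eventually positive at each $\xi$. By compactness, one $\Gamma_k$ is positive on all of $\Xi$, and it has a positive minimum there. On $\{1/k\le|t|\le k\}\times\Xi$ the function $\Psi$ is uniformly continuous. A sufficiently fine Riemann sum therefore gives nodes and weights with
\[
\sum_l\varpi_l\Psi(t_l,\xi)\ge\frac12|\psi(t_0)|^q,\qquad\forall\xi\in\Xi .
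\]
By homogeneity the normalization of $\psi$ can be dropped. For a given $\Phi$ we apply this inequality with $a_j=\infty$ for $j>n$ and with the polynomial $\psi/\prod_{j\le n}|t_0+ia_j|^2$. The modulus of that polynomial at $t_0$ is $|\Phi(t_0)|\prod_{j\le n}|t_0-ia_j|/|t_0+ia_j|$, which proves the lemma.
\end{proof}

Both lower bounds use the following construction. A common scaling of $M$ and $K$ allows us to assume $\mu_1=\delta$ and $\mu_2=\delta^{-1}$. Let $M_0=\diag(\delta,\delta^{-1})$. Let $L(t)$ be a symmetric $2\times2$ matrix whose entries are real polynomials of degree at most two, and which is SPSD for real $t$. We write $\A(t)$, $E$ and $F(t)$ for the matrices in \eqref{Real} formed from $M_0$ and $L(t)$. Given a point $t_0$, we put
\[
B=(I_4;0)\in\mathbb{R}^{8\times4},\qquad W=\big(I_4,\ F(t_0)^TE^{-1}\big)\in\mathbb{C}^{4\times8},
\]
where the transpose is taken without conjugation. Multiplying out, we find
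\begin{equation}\label{W}
WB=I_4,\qquad W\A(t_0)=(S,\ 0),\qquad S=\theta\,I_2\otimes\big(M_0+L(t_0)M_0^{-1}L(t_0)\big).
\end{equation}

Given nodes and weights from Lemma \ref{Lem3}, define a problem of order $m=8Q$ by
\begin{equation}\label{Hard}
M=\bigoplus_{l=1}^Q\bigoplus_{j=1}^4M_0,\qquad L=\bigoplus_{l=1}^Q\bigoplus_{j=1}^4L(t_l),\qquad K=\sqrt{\theta/\nu}\,L .
\end{equation}
On the summand $(l,j)$ we let $(\Re\hat y_d;\Im\hat y_d)$ equal $\sqrt{\varpi_l}\,e_j\in\mathbb{R}^4$. Then $0<\|\hat{\bf b}\|_2^2\le4$.

Consider any computation for this problem, and freeze the coefficients, functions and shifts that it uses. The frozen steps can be applied to the pair $M_0,L(t)$ with each column of $B$ as the right-hand side. The four outputs form an $8\times4$ matrix $X(t)$ that is rational in $t$. All steps are linear and respect the direct sum \eqref{Hard}, so the actual output on the summand $(l,j)$ is $\sqrt{\varpi_l}X(t_l)e_j$. Therefore
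\begin{equation}\label{Frob}
\|\hat{\bf b}-\A{\bf x}\|_2^2=\sum_{l=1}^Q\varpi_l\|R(t_l)\|_F^2,\qquad R(t)=B-\A(t)X(t).
\end{equation}
The nodes in Lemma \ref{Lem3} do not depend on $\Phi$. This is what permits the coefficients and shifts to depend on the data.

\begin{theorem}\label{Thm3}
Let $0<\mu_1\le\mu_2$, $\kappa=\mu_2/\mu_1$, $\nu>0$ and $\omega\in\mathbb{R}$, and let $\ell\ge1$ be an integer. There exist an order $m$, SPD matrices $M,K\in\mathbb{R}^{m\times m}$ with $\sigma(M)=\{\mu_1,\mu_2\}$, and a nonzero $\hat y_d\in\mathbb{C}^m$ with the following property. Every computation of length at most $\ell$ that contains $n$ solves gives an output with
\[
\|\hat{\bf b}-\A{\bf x}\|_2\ge\frac{\tau(\kappa)^{n/4}}{\sqrt{2\theta}\,(\kappa+4)}\,\|\hat{\bf b}\|_2 .
\]
\end{theorem}
\begin{proof}
We use the construction above with
\[
L(t)=\begin{pmatrix}(1+t^2)/\kappa&t\\t&\kappa\end{pmatrix},\qquad t_0=i\sqrt{\kappa+1},\qquad q=\frac12,\qquad n_0=4\ell+8 .
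\]
We have $\det L(t)=1$, so $L(t)$ is SPD for real $t$. The matrix $M_0^{-1}L(t)$ has determinant $1$ and trace $\delta(t^2+\kappa+1)$. By the Cayley--Hamilton theorem its square at $t_0$ is $-I$. Thus $S=0$ in \eqref{W}, that is, $W\A(t_0)=0$. For $\beta>0$,
\begin{equation}\label{Poles}
\det(\beta I+L(t))=\frac\beta\kappa\,(t^2+a^2),\qquad a=\sqrt{1+\kappa^2+\kappa(\beta+\beta^{-1})}\ \ge\ \kappa+1 .
\end{equation}
Since $\kappa+1>|t_0|$, the matrix $X(t)$ has no pole at $t_0$. Hence the function
\[
\Phi(t)=\det\big(WR(t)\big)
\]
satisfies $\Phi(t_0)=\det(WB)=1$.

We claim that each solve contributes at most one factor \eqref{Poles} to the denominator of $\Phi$. Stack the vectors appended by the frozen computation in a matrix $Y(t)$, with one column for each column of $B$. The steps then form a linear system $A_1(t)Y=A_0(t)$. Here $A_1$ is block lower triangular with $2\times2$ blocks. Its diagonal block is $\beta I+L(t)$ for a solve and $I$ for any other step. The matrix $X$ is an affine function of $Y$ with constant coefficients, so $WR=W_0(t)-W_1(t)Y$ with matrix polynomials $W_0,W_1$ of degree at most two. The Schur complement formula gives
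\[
\det\begin{pmatrix}A_1(t)&A_0(t)\\W_1(t)&W_0(t)\end{pmatrix}=\det A_1(t)\;\Phi(t).
\]
In the matrix on the left, the rows that belong to steps of type (a) are constant. At most $2\ell+4$ rows remain, and their entries have degree at most two. The left-hand side is therefore a polynomial of degree at most $n_0$. A solve with $\beta=0$ contributes the factor $1$ to $\det A_1$. By \eqref{Poles}, $\Phi$ has the form required in Lemma \ref{Lem3}, with at most $n$ numbers $a_j\ge\kappa+1$. For each of them,
\[
\left|\frac{t_0-ia_j}{t_0+ia_j}\right|=\frac{a_j-\sqrt{\kappa+1}}{a_j+\sqrt{\kappa+1}}\ge\frac{\kappa+1-\sqrt{\kappa+1}}{\kappa+1+\sqrt{\kappa+1}}=\tau .
\]
Lemma \ref{Lem3} yields $\sum_l\varpi_l|\Phi(t_l)|^{1/2}\ge\frac12\tau^{n/2}$.

The arithmetic-geometric mean inequality for the four squared singular values of $WR$ gives $|\Phi|^{1/2}\le\frac14\|W\|_2^2\|R\|_F^2$. With \eqref{Frob} and $\|\hat{\bf b}\|_2^2\le4$ we conclude that
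\[
\|\hat{\bf b}-\A{\bf x}\|_2^2\ge\frac{2\tau^{n/2}}{\|W\|_2^2}\ge\frac{\tau^{n/2}}{2\|W\|_2^2}\,\|\hat{\bf b}\|_2^2 .
\]
It remains to bound $W$. We have $F(t_0)^TE^{-1}=\sqrt\theta\,I_2\otimes L(t_0)M_0^{-1}-\omega\sqrt\nu\,J\otimes I_2$ and
\[
\|L(t_0)M_0^{-1}\|_F^2=2\kappa+(\kappa+1)(\kappa+\kappa^{-1})\le(\kappa+2)^2 .
\]
Hence $\|W\|_2\le1+\sqrt\theta(\kappa+2)+|\omega|\sqrt\nu\le\sqrt\theta(\kappa+4)$, and the theorem is proved.
\end{proof}

\begin{remark}
The constant in Theorem \ref{Thm3} does not depend on $\ell$. Consider methods of the above kind that guarantee a relative residual $\varepsilon\in(0,1)$ for all problems with $\sigma(M)\subset[\mu_1,\mu_2]$, using a length that is bounded independently of the problem. By Theorems \ref{Thm2} and \ref{Thm3}, the least worst-case number of solves of such a method is
\[
\frac{4\ln(1/\varepsilon)}{\ln(1/\tau(\kappa))}+O(1),
\]
where the last term is bounded in terms of $\kappa$ and $\theta$ only. Algorithm 2 is thus optimal up to an additive number of solves that is independent of $\varepsilon$.
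\end{remark}

\begin{remark}
For $\mu_1=\mu_2=1$ the problem in Theorem \ref{Thm3} has $M=I$. The steps (a)--(c) then include solves with all matrices $aM+bK$, where $a,b\ge0$ and $a+b>0$. By Lemma \ref{Lem1}, PGSOR attains the factor $3-2\sqrt2$ for \eqref{Main} with four such solves. Theorem \ref{Thm3} shows that no choice of these matrices, of relaxation parameters or of Krylov acceleration gives a smaller factor uniformly in $M$ and $K$.
\end{remark}

In Algorithm 1 the right-hand side of the second solve depends on the result of the first. In ASSS, by contrast, the four solves with $\alpha I+L$ are independent of each other. We show that this has a cost. A computation is said to have $k$ \emph{rounds} if its solves form $k$ groups of consecutive steps, where the solves of each group have a common shift and act on vectors in the span of the list as it stood before that group.

\begin{theorem}\label{Thm4}
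Let $\mu_1,\mu_2,\kappa,\nu,\omega$ and $\ell$ be as in Theorem \ref{Thm3}, and put
\[
\hat\tau(\kappa)=\left[\tau\!\left(\frac{(\kappa+1)^2}{4\kappa}\right)\right]^{1/2}.
\]
Then $\hat\tau(\kappa)>\tau(\kappa)$. Moreover, there exist an SPD matrix $M$ with $\sigma(M)=\{\mu_1,\mu_2\}$, an SPSD matrix $K$ and a nonzero complex vector $\hat y_d$ such that every computation of length at most $\ell$ with $k$ rounds satisfies
\[
\|\hat{\bf b}-\A{\bf x}\|_2\ge c_0\,\hat\tau(\kappa)^k\,\|\hat{\bf b}\|_2 ,
\]
where $c_0>0$ depends only on $\kappa$, $\nu$ and $\omega$.
\end{theorem}
\begin{proof}
Let $\lambda_\pm=(\delta^{-1}\pm\delta)/2$, so that $\lambda_+^2=(\kappa+1)^2/(4\kappa)$ and $\lambda_+^2-\lambda_-^2=1$. From $\tau(x)=\exp(-2\arsinh x^{-1/2})$ we get
\[
\ln\frac1{\hat\tau}=\arsinh\frac{2\delta}{1+\delta^2}<\arsinh\big(2\delta\sqrt{1+\delta^2}\big)=2\arsinh\delta=\ln\frac1\tau ,
\]
which is the first assertion.

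For the second we use the construction \eqref{Hard} with
\[
L(t)=x(t)x(t)^T,\qquad x(t)=\tfrac12(t-\lambda_-;\ t+\lambda_-),\qquad t_0=\lambda_++i,\qquad q=2,\qquad n_0=2\ell+2 .
\]
The polynomial $x^TM_0^{-1}x=\frac12\lambda_+(t^2+\lambda_-^2)-\lambda_-^2t$ takes the value $i$ at $t_0$. Hence $\det(M_0+iL(t_0))=1+i\cdot i=0$. Because
\[
M_0+LM_0^{-1}L=(M_0+iL)M_0^{-1}(M_0-iL),
\]
the matrix $S$ in \eqref{W} is singular. Choose a unit vector $e\in\mathbb{C}^4$ with $e^*S=0$, and put $\Phi(t)=e^*WR(t)e$.

As $L$ is singular, every shift $\beta$ is positive, and
\[
\det(\beta I+L(t))=\frac\beta2(t^2+a^2),\qquad a=\sqrt{\lambda_-^2+2\beta}>0 .
\]
Let $a_j$ be the value of $a$ in round $j$. By induction, after $j$ rounds all vectors of the frozen computation have the common denominator $(t^2+a_1^2)\cdots(t^2+a_j^2)$. Each round and each step of type (b) raises the degree of the numerators by at most two, and so does the final product with $\A(t)$. Thus $\Phi$ has the form required in Lemma \ref{Lem3} with $n=k$. Since $\Re t_0\ne0$, the matrix $X$ has no pole at $t_0$, and \eqref{W} gives $\Phi(t_0)=1$. For every $a>0$,
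\[
\left|\frac{t_0-ia}{t_0+ia}\right|^2=\frac{\lambda_+^2+1+a^2-2a}{\lambda_+^2+1+a^2+2a}\ge\frac{\sqrt{\lambda_+^2+1}-1}{\sqrt{\lambda_+^2+1}+1}=\hat\tau^2 .
\]
Lemma \ref{Lem3} yields $\sum_l\varpi_l|\Phi(t_l)|^2\ge\frac12\hat\tau^{2k}$. Now $|\Phi|\le\|W\|_2\|R\|_F$ and \eqref{Frob} give the assertion with $c_0=1/(\sqrt8\,\|W\|_2)$.
\end{proof}

\begin{remark}
Starting from zero, $k$ steps of GMRES or flexible GMRES with the exactly applied ASSS or BASI preconditioner form a computation of length $O(k)$ with at most $k+1$ rounds, whatever parameters $\alpha$ are used. Their worst-case factor over all SPSD matrices $K$ and all $M$ with condition number $\kappa$ is therefore at least $\hat\tau(\kappa)$. The stationary LAS iteration has a strictly smaller factor, with the same number of stiffness solves per step.
\end{remark}

\section{Results for the model problem}\label{Sec5}

We evaluate the bounds for {\bf Q1} elements on a uniform mesh of width $h$ in $\Omega=(0,1)^d$. Our figures are obtained from the formulas above; we report no new computer experiments. The mass matrix is the $d$-fold Kronecker product of $\frac h6\,\mathrm{tridiag}(1,4,1)$. Hence \eqref{Bounds} holds with $V=I$, $\mu_1=(h/3)^d$ and $\mu_2=h^d$, so that $\kappa=3^d$. Table \ref{Tbl1} lists the resulting factors, none of which depends on $h$, $\nu$ or $\omega$.

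\begin{table}[!ht]
\centering
\caption{Worst-case convergence factors per four real stiffness solves. The column $\hat\tau$ is a lower bound for Krylov-accelerated ASSS over all problems with the given $\kappa$.\label{Tbl1}}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}\hline
Setting&$\kappa$&$\zeta$ (ASSS, PMHSS)&$\hat\tau$&$\tau$ (LAS)&$\ln\tau/\ln\zeta$\\ \hline
$V=M$&1&0.707&0.414&0.172&5.09\\
$V=I$, $d=1$&3&0.732&0.457&0.333&3.52\\
$V=I$, $d=2$&9&0.791&0.566&0.519&2.79\\
$V=I$, $d=3$&27&0.854&0.696&0.682&2.42\\ \hline
\end{tabular}
\end{table}

The experiments in \cite{ASSS} have $d=2$ and ask for a relative Euclidean residual of $10^{-6}$. The inexact ASSS iteration is reported there to take between 40 and 57 steps. This amounts to between 160 and 228 solves with $\alpha I+L$, and as many with $\alpha I+M$. Since $20\,\tau(9)^{26}<10^{-6}$, Theorem \ref{Thm2} guarantees the same accuracy with 108 exact solves with $\alpha I+L$ and none with $\alpha I+M$, for every $h$, $\nu$, $\omega$ and right-hand side.

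The matrices in Theorems \ref{Thm3} and \ref{Thm4} are constructed algebraically. Those theorems do not exclude faster convergence on a particular finite element problem with a particular right-hand side.

\section{Conclusion}\label{Sec6}

For the system \eqref{Main} with $M$ SPD and $K$ SPSD, the LAS iteration replaces the worst-case factor $\zeta(\kappa)$ of ASSS by $\tau(\kappa)<\zeta(\kappa)^2$ and dispenses with the mass matrix solves. In the model of Section \ref{Sec4}, $\tau(\kappa)$ is the best worst-case factor per four real stiffness solves, and Krylov acceleration of ASSS does not reach it. The case $\kappa=1$ shows that the known factor $3-2\sqrt2$ is optimal in the same sense. Our analysis assumes exact inner solves, and the effect of inexact ones remains to be studied.

\begin{thebibliography}{99}\small

\bibitem{AK} O. Axelsson and A. Kucherov, Real valued iterative methods for solving complex symmetric linear systems, Numer. Linear Algebra Appl. 7 (2000) 197--218.

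\bibitem{PRESB} O. Axelsson and D. Luk\'a\v{s}, Preconditioning methods for eddy-current optimally controlled time-harmonic electromagnetic problems, J. Numer. Math. 27 (2019) 1--21.

\bibitem{MPRESB} O. Axelsson and D.K. Salkuyeh, A modified version of the PRESB preconditioner for a class of non-Hermitian complex systems of linear equations, arXiv:2402.11184, 2024.

\bibitem{MHSS} Z.-Z. Bai, M. Benzi and F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems, Computing 87 (2010) 93--111.

\bibitem{PMHSS} Z.-Z. Bai, M. Benzi and F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, Numer. Algorithms 56 (2011) 297--317.

\bibitem{Angle} C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

\bibitem{DEM} M. Derezi\'nski, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

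\bibitem{PGSOR} D. Hezari, V. Edalatpour and D.K. Salkuyeh, Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations, Numer. Linear Algebra Appl. 22 (2015) 761--776.

\bibitem{Krendl} W. Krendl, V. Simoncini and W. Zulehner, Stability estimates and structural spectral properties of saddle point problems, Numer. Math. 124 (2013) 183--213.

\bibitem{LAN} Z.-Z. Liang, O. Axelsson and M. Neytcheva, A robust structured preconditioner for time-harmonic parabolic optimal control problems, Numer. Algorithms 79 (2018) 575--596.

\bibitem{Milton} G.W. Milton, Substitution of subspace collections with nonorthogonal subspaces to accelerate Fast Fourier Transform methods applied to conducting composites, arXiv:2001.08289, 2020.

\bibitem{Nem} A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153--175.

\bibitem{Saad} Y. Saad, Iterative Methods for Sparse Linear Systems, second edition, SIAM, Philadelphia, 2003.

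\bibitem{ASSS} D.K. Salkuyeh, A new iterative method for solving a class of two-by-two block complex linear systems, Calcolo 58 (2021) 42; arXiv:2011.06818.

\bibitem{GSOR} D.K. Salkuyeh, D. Hezari and V. Edalatpour, Generalized successive overrelaxation iterative method for a class of complex symmetric linear system of equations, Int. J. Comput. Math. 92 (2015) 802--815.

\bibitem{BASI} D.K. Salkuyeh and M. Pourbagher, A new block alternating splitting iteration method for solving a class of two-by-two block complex linear systems, arXiv:2109.10815, 2021.

\bibitem{Zeng} M.-L. Zeng, Respectively scaled splitting iteration method for a class of block 4-by-4 linear systems from eddy current electromagnetic problems, Japan J. Indust. Appl. Math. 38 (2021) 489--501.

\bibitem{BAS} Z. Zheng, G.-F. Zhang and M.-Z. Zhu, A block alternating splitting iteration method for a class of block two-by-two complex linear systems, J. Comput. Appl. Math. 288 (2015) 203--214.

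\end{thebibliography}
\end{document}
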